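# Noise-Injected Deep InfoMax Learns Gaussian Scale Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-injected Deep InfoMax (DIM) is meant to produce Gaussian or uniform representations without a separate distribution matching (DM) loss. Its known guarantees apply only when the objective is close to the capacity of the noise channel, which lossy augmentations can rule out. We determine what the method learns without this assumption. For arbitrary data and augmentations, and under batch normalization, all near-maximizers in dimension $d$ have noisy embeddings within $o(d)$ nats of a *Gaussian scale mixture* if and only if stronger noise would lower the optimal value per coordinate. Every compactly supported mixing law of mean one occurs, so the embeddings need not be Gaussian. Normalizing to a sphere restores Gaussianity for masking and additive noise, and for all augmentations that leave the input unchanged with a fixed positive probability. In the latter case the divergence at the optimum is $O(\sqrt d)$, and this order is sharp. With uniform noise it is bounded independently of $d$.

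## 1 Introduction

The distribution of learned representations matters whenever they are sampled, scored by a density or passed to a statistical test. The isotropic Gaussian is the usual target, both in generative modeling (Kingma & Welling, 2014) and in self-supervised representation learning (SSRL) (Balestriero & LeCun, 2025).

There are two ways to approach distribution matching (DM). The first adds a term to the loss, such as a discriminator (Makhzani et al., 2016; Hjelm et al., 2019) or a normality test (Balestriero & LeCun, 2025). The second relies on the SSRL objective itself. Butakov et al. (2025) take the second route for Deep InfoMax (DIM). They normalize an encoder $f$, add independent noise $Z$ to its output, and maximize $I(f(X');f(X)+Z)$, where $X'$ is an augmented view of $X$. For Gaussian noise, they show that this objective equals the channel capacity exactly when $f(X)$ is Gaussian and $f$ is weakly invariant to the augmentation.

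Guarantees of the second kind share a limitation: they take agreement between the views to be compatible with the target distribution. Wang & Isola (2020) identify the optima of alignment and of uniformity separately. Betser et al. (2026) obtain Gaussian projections by assuming that alignment has reached a plateau, or that its ceiling is asymptotically attainable at the uniform law. Zhao et al. (2026) measure losses from the perfectly aligned, uniform ideal. The bound of Butakov et al. is the gap to capacity, which can be proportional to the dimension $d$ for *every* encoder. None of these results says what the InfoMax optimum looks like when the ideal is out of reach.

We answer this question for noise-injected DIM by comparing an encoder with a recoded version of itself. Our contributions are as follows:

1. We prove that any departure from a Gaussian scale mixture can be converted into saved signal power, at little loss of information. This gives a necessary and sufficient condition for all near-maximizers to be scale mixtures.
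2. We prove DM without invariance: to a scale mixture under batch normalization, to a Gaussian under spherical normalization, and to the uniform law under uniform noise.
3. We show that every compactly supported mixing law of mean one arises, and that our $\sqrt d$ remainder is optimal.

Section 2 collects the background, and Section 3 states the main results. Section 4 relates them to other methods. Section 5 gives the extremal examples, and Section 6 discusses the scope of the results. All proofs are in Appendix A.

## 2 Background

### 2.1 Preliminaries

We write $H$, $h$, $I$ and $D$ for entropy, differential entropy, mutual information and Kullback–Leibler divergence, in nats. The Euclidean norm is $|\cdot|$, the identity matrix is $\mathbf I$, and $x_+=\max\{x,0\}$. A *Gaussian scale mixture* is a law $\int\mathcal N(0,v\mathbf I)\,\mu(dv)$, where $\mu$ is a probability measure on $(0,\infty)$.

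We use textbook facts freely, including the entropy power inequality and the lower semicontinuity of $I$ under weak convergence (Cover & Thomas, 2006; Polyanskiy & Wu, 2024). We also need three published results.

**Theorem 2.1** (Poisson representation; Li & El Gamal, 2018; Li & Anantharam, 2021). *Let $p,p'$ be positive probability densities. Let $\bar Y_1,\bar Y_2,\dots$ be i.i.d. with density $p$, and let $\Gamma_1<\Gamma_2<\dots$ be an independent Poisson process of rate one. Put $K^*=\arg\min_i\Gamma_i\,p(\bar Y_i)/p'(\bar Y_i)$ and $Y^*=\bar Y_{K^*}$. Then $Y^*$ has density $p'$, and $\mathbb E[K^*\mid Y^*]\le1+p'(Y^*)/p(Y^*)$.*

**Theorem 2.2** (Dvoretzky, Wald & Wolfowitz, 1951). *Let $\mu_1,\dots,\mu_m$ be finite atomless measures on one space, and let $\eta_1,\dots,\eta_n\ge0$ be measurable functions with sum one. There is a measurable partition $E_1,\dots,E_n$ with $\mu_i(E_j)=\int\eta_j\,d\mu_i$ for all $i,j$.*

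**Theorem 2.3** (Guo, Shamai & Verdú, 2005). *Let $\mathbb E|U|^2<\infty$, and let $Z\sim\mathcal N(0,\mathbf I)$ be independent of $U$. Then $t\mapsto I(U;\sqrt tU+Z)$ is concave, with derivative $\frac12\mathbb E|U-\mathbb E[U\mid\sqrt tU+Z]|^2$.*

### 2.2 Noise-injected Deep InfoMax

Let $(X,X')$ be any random pair in a standard Borel space $\mathcal X$, with $X$ atomless. An encoder is a measurable map $f:\mathcal X\to\mathbb R^d$, $d\ge2$. Its objective value is
$$J(f)=I(f(X');f(X)+Z),$$
where $Z$ is independent of $(X,X')$. We consider three normalizations.

| Class | Constraint | Noise $Z$ | $\sup J$ |
|---|---|---|---|
| $\mathcal F_{\rm bn}$ (batch) | $\mathbb Ef(X)=0$, $\operatorname{Var}f(X)_i=1$ | $\mathcal N(0,\sigma^2\mathbf I)$ | $V_{\rm bn}(s)$ |
| $\mathcal F_{\rm sph}$ (spherical) | $\lvert f(x)\rvert^2=d$ | $\mathcal N(0,\sigma^2\mathbf I)$ | $V_{\rm sph}(s)$ |
| $\mathcal F_{\rm cube}$ | $f(x)\in[0,1]^d$ | $\mathrm U([-\varepsilon,\varepsilon]^d)$ | $V_{\rm cube}$ |

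Here $s=1/\sigma^2$ is the signal-to-noise ratio, and $V_{\rm bn}(0)=0$. The first and third settings are those of Butakov et al. (2025). For Gaussian noise, the capacity is $C=\frac d2\log(1+s)$, and we measure DM by
$$D_{\mathcal N}(f)=D\big(f(X)+Z\,\|\,\mathcal N(0,(1+\sigma^2)\mathbf I)\big),\qquad \Delta(f)=\inf_Q D\big(f(X)+Z\,\|\,Q\big).$$
The infimum runs over Gaussian scale mixtures, so $\Delta\le D_{\mathcal N}$.

Butakov et al. (2025, Theorem 3.4 and Lemma B.1) assume that
$$\mathbb P(X'=X\mid X)\ge\alpha>0,\tag{1}$$
and prove for $f\in\mathcal F_{\rm bn}$ that
$$D_{\mathcal N}(f)\le C-J(f).\tag{2}$$
Condition (1) does not make the right side small. If $X'$ equals $X$ with probability $1/2$ and is an independent copy otherwise, then $J(f)\le C/2$ for every $f$.

We put $r_k=\sqrt k+\log(1+s)$. The notation $O(r_k)$ always hides an absolute constant. In asymptotic statements, $d\to\infty$, $\sigma$ is fixed, and $(X,X')$ may depend on $d$. A sequence of encoders is a *near-maximizer* if $J$ is within $o(d)$ of its supremum over the class.

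## 3 Distribution matching without invariance

The mechanism is as follows. An embedding vector $u$ spends enough power to carry $\frac d2\log(1+s|u|^2/d)$ nats through the noise. Up to $O(r_d)$, the quantity $\Delta(f)$ is the average part of this allowance that goes unused (Lemma A.1). We show that the unused part can always be recovered by one additional layer.

**Definition 3.1.** A *quantization head* with block size $k$ and $M$ codewords splits its input into blocks $u\in\mathbb R^k$ and maps each block to
$$\gamma_{K(u)}+\eta\tanh u,\qquad K(u)=\arg\max_{i\le M}\big(\langle a_i,u\rangle+b_i\big).$$
Each block has its own parameters $a_i,\gamma_i\in\mathbb R^k$, $b_i\in\mathbb R$ and $\eta>0$. Ties go to the smallest index, and $\tanh$ acts coordinatewise.

**Theorem 3.2** (Recoding). *Let the noise be Gaussian, and let $\mathbb Ef(X)_i^2\le1$ for all $i$. Write $d=mk$, and let $f^{(1)},\dots,f^{(m)}$ be the blocks of $f$. There is a quantization head $g$ with block size $k$ and $M=\lceil(k(1+s))^k\rceil$ codewords such that*
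$$J(g\circ f)\ge J(f)-m\,O(r_k),$$
$$\mathbb E|g(f(X))|^2\le\mathbb E|f(X)|^2-2\sigma^2\sum_{j=1}^m\big(\Delta(f^{(j)})-O(r_k)\big).$$

Below we use $k=d$. Smaller blocks give a conclusion that does not require global optimality. Suppose that no such head increases the penalized objective $J(f)-\lambda\mathbb E|f(X)|^2$. Then the average of $\Delta(f^{(j)})$ is at most $(1+s/\lambda)\,O(r_k)$, whereas in general it can be of order $k$. For fixed $\sigma$, the head has $O(d)$ parameters when $k$ is fixed, and at most $d^{2+o(1)}$ when $k\le\log d/\log\log d$.

### 3.1 Gaussian distribution matching

Saving power is the same as tolerating more noise. An encoder that is far from every scale mixture can therefore be optimal only if more noise would do no harm. We call the noise *binding* if
$$\liminf_{d\to\infty}\frac{V_{\rm bn}(s)-V_{\rm bn}(s')}d>0\qquad\text{for every }0\le s'<s.$$

**Theorem 3.3** (Scale mixture matching). *For any $(X,X')$ and any $f\in\mathcal F_{\rm bn}$,*
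$$J(f)\le V_{\rm bn}\Big(\big(s-2\Delta(f)/d\big)_+\Big)+O(r_d).\tag{3}$$
*Moreover, all near-maximizers in $\mathcal F_{\rm bn}$ satisfy $\Delta(f)=o(d)$ if and only if the noise is binding.*

Under condition (1) we obtain a direct replacement for (2), with the optimal value in place of the capacity.

**Theorem 3.4** (Matching from the optimization gap). *If (1) holds, then*
$$\alpha\,\Delta(f)\le V_{\rm bn}(s)-J(f)+O(r_d)\qquad\text{for all }f\in\mathcal F_{\rm bn},$$
$$\alpha\,D_{\mathcal N}(f)\le V_{\rm sph}(s)-J(f)+O(r_d)\qquad\text{for all }f\in\mathcal F_{\rm sph}.$$

With the remaining probability $1-\alpha$, the augmentation is arbitrary. For fixed $\sigma$, the divergence per coordinate at the optimum vanishes as soon as $\alpha\sqrt d\to\infty$.

Common augmentations never return the input unchanged. The next theorem covers additive Gaussian noise, random masking and their combination. The mask may be correlated across coordinates, as in a random crop.

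**Theorem 3.5** (Masking and additive noise). *Fix $b,\tau\ge0$ and $\beta>0$. Let $X$ have a density on $[0,1]^n$, $n\ge d$, bounded by $e^{bn}$. Obtain $X'$ by adding independent $\mathcal N(0,\tau^2\mathbf I)$ noise and then replacing an independently chosen set of coordinates by a mask symbol. Assume that each coordinate survives with probability at least $\beta$. Then every near-maximizer in $\mathcal F_{\rm bn}$ has $\Delta(f)=o(d)$, and every near-maximizer in $\mathcal F_{\rm sph}$ has $D_{\mathcal N}(f)=o(d)$.*

These results concern the noisy embedding. Theorem 5.2 shows that this is necessary for bounds in divergence. For the clean embedding, we control the one-dimensional marginals, which univariate normality tests examine.

**Corollary 3.6.** *Let $f\in\mathcal F_{\rm bn}\cup\mathcal F_{\rm sph}$ and $\rho=|f(X)|^2/d$. For every orthonormal basis $v_1,\dots,v_d$ and every $t\in\mathbb R$,*
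$$\frac1d\sum_{j=1}^d\Big|\mathbb Ee^{\mathrm it\langle v_j,f(X)\rangle}-\mathbb Ee^{-t^2\rho/2}\Big|\le A_{t,\sigma}\sqrt{\frac{\Delta(f)+\log d}d},$$
*where $A_{t,\sigma}$ depends only on $t$ and $\sigma$.*

Thus, if $\Delta(f)=o(d)$, most coordinates of $f(X)$ in any basis are approximately distributed as $\sqrt\rho$ times an independent standard normal variable. Under spherical normalization, $\rho=1$.

### 3.2 Uniform distribution matching

The $\sqrt d$ term comes from fluctuations in the information transmitted through Gaussian noise. Uniform noise has a constant density, and the term disappears.

**Theorem 3.7** (Uniform distribution matching). *Let (1) hold, and let $1/(2\varepsilon)$ be an integer. For every $f\in\mathcal F_{\rm cube}$,*
$$\alpha\,D\big(f(X)+Z\,\|\,\mathrm U([-\varepsilon,1+\varepsilon]^d)\big)\le V_{\rm cube}-J(f)+\log6.$$

### 3.3 General case

Every Borel probability measure $Q$ on $\mathbb R^d$ is the image of the uniform law under a measurable map $g$. By data processing, as in Butakov et al. (2025, Section 3.3), the bound of Theorem 3.7 also holds for $D(g(f(X)+Z)\,\|\,Q)$. The map $g$ does not depend on the data.

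## 4 Connection to other methods

**Good channel codes.** The outputs of capacity-achieving codes are close to Gaussian (Shamai & Verdú, 1997). Polyanskiy & Verdú (2014, Theorem 7) prove this with a $\sqrt d$ remainder, and we borrow their use of the Poincaré inequality. There the rate is close to capacity by assumption. Here the objective may stay a constant fraction below capacity, and efficient use of the channel is what must be proved. Adapting transmitted energy to description length is familiar from joint source–channel coding (Kostina et al., 2017).

**Radial Gaussianization.** Lyu & Simoncelli (2009) Gaussianize elliptically symmetric data by transforming the radius. Kuang et al. (2026) build an SSRL regularizer on this idea. For noise-injected DIM, Theorem 3.3 derives the required symmetry from optimality. Theorem 5.1 shows that the radius does need a separate constraint.

**Embedding norms.** Squared norms of word embeddings track information gain (Oyama et al., 2023). Our results imply a relation of this kind for InfoMax optima.

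**Statement 4.1.** *For $f\in\mathcal F_{\rm bn}$, let $\mathrm{gain}(x)=D(f(x)+Z\,\|\,f(X)+Z)$. Then*
$$\mathbb E\Big|\mathrm{gain}(X)-\frac d2\log\Big(1+\frac{|f(X)|^2}{d\sigma^2}\Big)\Big|\le\Delta(f)+O(r_d).$$

## 5 Examples

**Batch normalization does not force a Gaussian.** Batch normalization fixes only the average power. The encoder can therefore give more power to the inputs that survive augmentation better.

**Theorem 5.1** (Every mixing law occurs). *Let $\nu$ be a probability measure on $[0,\theta_{\max}]$ with mean one. Let $X=(\theta,G)$, with independent $\theta\sim\nu$ and $G\sim\mathcal N(0,\mathbf I_d)$. Given $X$, let $X'=X$ with probability $(\sigma^2+\theta)/(\sigma^2+\theta_{\max})$, and let $X'$ be an independent copy of $X$ otherwise. Then (1) holds, and every near-maximizer in $\mathcal F_{\rm bn}$ satisfies $\Delta(f)=o(d)$ and*
$$\mathbb E\Big|\frac{|f(X)|^2}d-\theta\Big|\to0,\qquad\frac{D_{\mathcal N}(f)}d\to\frac12\,\mathbb E\log\frac{1+s}{1+s\theta}.$$

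The last limit is positive unless $\nu$ is a point mass. When it is positive, every encoder with $f(X)\sim\mathcal N(0,\mathbf I)$ falls short of the optimum by order $d$.

**The remainder is sharp.** In the second example, the input has a class label that just fills the channel.

**Theorem 5.2.** *Fix $\sigma$, and let $X$ be uniform on $[0,\lceil e^C\rceil)$. With probability $1/2$ let $X'=X$, and otherwise draw $X'$ uniformly from $[\lfloor X\rfloor,\lfloor X\rfloor+1)$. There is $\kappa>0$ such that, for all large $d$, every encoder in $\mathcal F_{\rm bn}$ or $\mathcal F_{\rm sph}$ within $\sqrt d$ of the optimal value of its class satisfies*
$$\Delta(f)\ge\kappa\sqrt d,\qquad D\big(f(X)\,\|\,\mathcal N(0,\mathbf I)\big)\ge\tfrac d4\log d-d/\kappa.$$

## 6 Discussion

Noise injection yields DM even when no invariant encoder exists. The results suggest three conclusions:

1. Batch normalization leads to a scale mixture whose radial law depends on the data and the augmentation.
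2. Normalizing each embedding to a sphere, and skipping the augmentation with a small probability, gives the Gaussian target for any atomless data distribution.
3. Uniform noise has a stronger worst-case guarantee at the optimum than Gaussian noise: $O(1)$ nats against $\Theta(\sqrt d)$.

These are statements about the population objective with an unrestricted critic. Apart from the blockwise consequence of Theorem 3.2, optimality is measured against all measurable encoders. A divergence of $o(d)$ does not imply closeness in total variation, and the Gaussian bounds are informative only for large $d$.

**Future work.** Our recoding preserves information, but it need not preserve linear probing accuracy. It remains open how much of the conclusion survives with a dot-product critic or under gradient training.

## References

- R. Balestriero, Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544, 2025.
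- R. Betser, E. Gofer, M. Y. Levi, G. Gilboa. InfoNCE induces Gaussian distribution. *ICLR*, 2026.
- I. Butakov, A. Semenenko, A. Tolmachev, A. Gladkov, M. Munkhoeva, A. Frolov. Efficient distribution matching of representations via noise-injected Deep InfoMax. *ICLR*, 2025. arXiv:2410.06993.
- T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- A. Dvoretzky, A. Wald, J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific J. Math.* 1, 1951.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51, 2005.
- R. D. Hjelm et al. Learning deep representations by mutual information estimation and maximization. *ICLR*, 2019.
- D. Kingma, M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.
- V. Kostina, Y. Polyanskiy, S. Verdú. Joint source-channel coding with feedback. *IEEE Trans. Inf. Theory* 63, 2017.
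- Y. Kuang et al. Radial-VCReg: More informative representation learning through radial Gaussianization. arXiv:2602.14272, 2026.
- C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory* 67, 2021.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64, 2018.
- S. Lyu, E. Simoncelli. Nonlinear extraction of independent components of natural images using radial Gaussianization. *Neural Computation* 21, 2009.
- A. Makhzani et al. Adversarial autoencoders. arXiv:1511.05644, 2016.
- M. Oyama, S. Yokoi, H. Shimodaira. Norm of word embedding encodes information gain. *EMNLP*, 2023.
- Y. Polyanskiy, S. Verdú. Empirical distribution of good channel codes with nonvanishing error probability. *IEEE Trans. Inf. Theory* 60, 2014.
- Y. Polyanskiy, Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2024.
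- S. Shamai, S. Verdú. The empirical distribution of good codes. *IEEE Trans. Inf. Theory* 43, 1997.
- T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.
- R. Zamir, M. Feder. On universal quantization by randomized uniform/lattice quantizers. *IEEE Trans. Inf. Theory* 38, 1992.
- R. Zhao, Y. Chen, J. Zhang, Z. Zou, T. Che. Shared Gaussianization: What Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299, 2026.

## A Complete proofs

### A.1 Unused capacity

In the Gaussian setting we divide by $\sigma$. From now on, $Z$ is standard normal with density $\phi$, an encoder gives $U=f(X)/\sigma$, and $Y=U+Z$.

We use three elementary bounds. Let $\xi$ have density or mass function $p$, and let $q$ be a sub-probability density or mass function. Let $T\ge0$ and $R\ge1$ be integer-valued. Then
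$$\mathbb E\Big(\log\frac{q(\xi)}{p(\xi)}\Big)_+\le1,\qquad H(T)\le1+\log(1+\mathbb ET),\qquad H(R)\le2\,\mathbb E\log R+1.\tag{4}$$
The first follows from $(\log x)_+\le x$. The others follow by comparison with a geometric law and with the law $6/(\pi^2j^2)$.

Let $U\in\mathbb R^k$ satisfy $\mathbb E|U|^2\le ks$, and let $p$ be the density of $Y$. Define
$$c(u)=\frac k2\log\Big(1+\frac{|u|^2}k\Big),\qquad T=\lceil c(U)\rceil,\qquad w(U)=\mathbb Ec(U)-I(U;Y),$$
$$\imath=\log\frac{\phi(Y-U)}{p(Y)},\qquad\bar\imath(U)=\mathbb E[\imath\mid U].$$
Then $\bar\imath\ge0$ and $\mathbb E\bar\imath(U)=I(U;Y)$. Jensen's inequality gives $\mathbb Ec(U)\le\frac k2\log(1+s)$. Hence $H(T)=O(r_k)$, and $H(T)$ grows at most logarithmically in $k$ for fixed $s$.

For $t\ge0$, let $q_t$ be the density of $\mathcal N(0,v\mathbf I)$ with $v=e^{2t/k}$. Expanding the squares gives
$$\log\frac{\phi(Z)}{q_t(u+Z)}=m_t(u)+\frac{v-1}{2v}(k-|Z|^2)+\frac{\langle u,Z\rangle}v,\qquad m_t(u)=t+\frac k2\big(e^{2(c(u)-t)/k}-1\big).\tag{5}$$
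If $t\ge c(u)$, then $c(u)\le m_t(u)\le t$. If $t=c(u)$, the left side of (5) has mean $t$ and variance $\frac k2(1-v^{-2})\le k$.

Let $\Delta$ be the infimum of $D(Y\|Q)$ over scale mixtures $Q$, and let $\Delta^\circ=\mathbb E\,D(P_{Y\mid T}\|q_T)$.

**Lemma A.1.**

(a) *If $U$ is uniform on the sphere $\{c=t\}$, then $I(U;Y)\ge t-t/k$ and $D(Y\|q_t)\le t/k$.*

(b) $w(U)-\mathbb Ec(U)/k\le\Delta\le\Delta^\circ\le w(U)+H(T)+1$. *In particular, $|\Delta-w(U)|=O(r_k)$ and $I(U;Y)\le\mathbb Ec(U)+H(T)+1$.*

(c) $\mathbb E\big(\log\frac{q_T(Y)}{p(Y)}\big)_+\le H(T)+1$ *and* $\mathbb E(\bar\imath(U)-c(U))_+\le H(T)+2$.

(d) $\mathbb E(\imath-\bar\imath(U))^2\le\mathbb E|U-\mathbb E[U\mid Y]|^2\le\min\{k,\,2I(U;Y)\}$.

*Proof.* (a) Assume $t>0$. Write $G\sim\mathcal N(0,(v-1)\mathbf I)$ as $G=RU$, where $R\ge0$ is independent of $U$ and $\mathbb ER^2=1$. Then
$$t=I(G;G+Z)=I(R;G+Z)+I(U;RU+Z\mid R).$$
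The last term is at most $I(U;Y)$, by the concavity in Theorem 2.3. The Gaussian Poincaré inequality gives $\operatorname{Var}|G|\le v-1$. Since $R$ and $U$ are independent,
$$I(R;G+Z)\le I(R;G+Z\mid U)\le\tfrac12\log(1+\operatorname{Var}|G|)\le t/k.$$
Finally, $D(Y\|q_t)=t-I(U;Y)$ by (5).

(b) For any law $Q$, we have $D(Y\|Q)=\mathbb E\,D(\mathcal N(U,\mathbf I)\|Q)-I(U;Y)$. If $Q$ is rotation invariant, then $D(\mathcal N(u,\mathbf I)\|Q)$ depends only on $|u|$. The same identity, applied to the uniform law on the sphere through $u$, and part (a) show that this divergence is at least $c(u)-c(u)/k$. This proves the first inequality. The second is convexity of $D$. For the third,
$$\Delta^\circ=\mathbb Em_T(U)-I(U;Y\mid T)\le\mathbb ET-I(U;Y)+H(T).$$

(c) Put $\bar q=\sum_t\mathbb P(T=t)q_t$. Since $q_t\le\bar q/\mathbb P(T=t)$, the first claim follows from (4). The second follows from $\bar\imath(U)-m_T(U)=\mathbb E[\log(q_T(Y)/p(Y))\mid U]$ and $m_T(U)\le c(U)+1$.

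(d) We have $\nabla\log p(y)=\mathbb E[U\mid Y=y]-y$. Hence the gradient of $z\mapsto\log(\phi(z)/p(u+z))$ is $u-\mathbb E[U\mid Y=u+z]$. The Poincaré inequality, conditionally on $U$, gives the first bound. The second follows from $\mathbb E|U-Y|^2=k$ and Theorem 2.3. ∎

**Proof of Statement 4.1.** The left side is $\mathbb E|\bar\imath(U)-c(U)|=w(U)+2\mathbb E(\bar\imath(U)-c(U))_+$. Apply (b) and (c). ∎

**Proof of Corollary 3.6.** Put $\hat\rho=\sigma^2(e^{2T/d}-1)$. Then $\mathbb E|\hat\rho-\rho|\le(1+\sigma^2)(e^{2/d}-1)$. The density $q_T$ is a product in every orthonormal basis, and divergence from a product is at least the sum of the marginal divergences. Pinsker's and Jensen's inequalities therefore give
$$\frac1d\sum_j\Big|\mathbb Ee^{\mathrm it\langle v_j,\sigma Y\rangle}-\mathbb Ee^{-t^2(\sigma^2+\hat\rho)/2}\Big|\le\sqrt{2\Delta^\circ/d}.$$
Multiply by $e^{t^2\sigma^2/2}$ to remove the noise. Replace $\hat\rho$ by $\rho$, at a cost of at most $\frac{t^2}2\mathbb E|\hat\rho-\rho|$. To finish, use $\Delta^\circ\le\Delta+H(T)+1+C/d$, which follows from (b). ∎

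### A.2 Quantization, coding and derandomization

For a finitely valued $W$ with mass function $p_W$, and a random variable $L$, define the *overflow*
$$\Xi(W,L)=\mathbb E\big(-\log p_W(W)-L\big)_+.$$
It is the average amount by which the description length of $W$ exceeds the budget $L$.

**Lemma A.2** (Quantization). *Let $U=(U_1,\dots,U_m)$, with $U_j\in\mathbb R^k$ and $\mathbb E|U_j|^2\le ks$. Let $S$ be any random variable such that $Z$ is independent of $(S,U)$, and let $M=\lceil(k(1+s))^k\rceil$. There are indices $K_j=\arg\max_{i\le M}(\langle a_{ji},U_j\rangle+b_{ji})$, with deterministic parameters, such that*
$$I(S;K_1,\dots,K_m)-2\sum_j\Xi(K_j,\Lambda_j)\ge I(S;U+Z)-m\,O(r_k).$$
*Here $\Lambda_j=\mathbb E[\ell_j\mid K_j]$ and $\ell_j=\min\{\bar\imath(U_j),c(U_j)\}$, with $\bar\imath$ computed from the law of $U_j$.*

*Proof.* Fix a block and omit its index. Take the random objects of Theorem 2.1 independent of $S$ and of all blocks. Use the density $p$ of this block's output, and $p'=\phi(\cdot-U)$. Then $K^*$ maximizes
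$$\langle\bar Y_i,U\rangle-|\bar Y_i|^2/2-\log(\Gamma_ip(\bar Y_i))$$
over $i\ge1$. The pair $(U,Y^*)$ has the law of $(U,Y)$. With $\imath$ evaluated at this pair, $\mathbb E[K^*\mid U,Y^*]\le1+e^\imath$. Since $\bar\imath\ge0$,
$$(\log K^*-\ell)_+\le\frac{K^*}{1+e^\imath}+\log2+|\imath-\bar\imath(U)|+(\bar\imath(U)-c(U))_+.$$
By Lemma A.1(c) and (d),
$$\mathbb E(\log K^*-\ell)_+=O(r_k).\tag{6}$$

Let $K$ be the maximizer over $i\le M$. Then $K\le K^*$, with equality if $K^*\le M$. Put $R=K^*$ if $K^*>M$, and $R=1$ otherwise, so that $(K,R)$ determines $K^*$. We have
$$\log R\le2\big(\log K^*-\tfrac12\log M\big)_+\le2(\log K^*-\ell)_++2\big(c(U)-\tfrac12\log M\big)_+.$$
Because $x_+\le\frac k2e^{2x/k}$, the last term has mean at most $k(1+s)M^{-1/k}\le1$. Thus $H(R)=O(r_k)$, by (4) and (6).

Perform this construction independently in every block, and let $\omega$ collect all the auxiliary randomness. Given $(S,U_1,\dots,U_m)$, the vectors $Y_j^*$ are independent with laws $\mathcal N(U_j,\mathbf I)$. Therefore
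$$I(S;U+Z)\le I(S;K_1^*,\dots,K_m^*\mid\omega)\le I(S;K_1,\dots,K_m\mid\omega)+m\,O(r_k).$$
Together with (6), this shows that for some fixed value of $\omega$,
$$I(S;K_1,\dots,K_m)-2\sum_j\mathbb E(\log K_j-\ell_j)_+\ge I(S;U+Z)-m\,O(r_k).$$
For this value, apply (4) to the sub-probability $q(i)=1/(i(1+\log M))$ on $\{1,\dots,M\}$. Then apply Jensen's inequality given $K_j$. This yields
$$\Xi(K_j,\Lambda_j)\le\mathbb E(\log K_j-\ell_j)_++\log(1+\log M)+1,$$
and $\log(1+\log M)=O(r_k)$. ∎

**Lemma A.3** (Coding). *Let $W$ be finitely valued, and let $L\ge0$ be a function of $W$ that is integer-valued or constant, with $\mathbb EL\le\frac k2\log(1+s)$. There is a map $\gamma$ into $\mathbb R^k$ with $|\gamma(W)|^2=k(e^{2L/k}-1)$ and*
$$H(W\mid\gamma(W)+Z)\le\Xi(W,L)+O(r_k).$$

*Proof.* Draw the codewords independently and uniformly from their prescribed spheres. Put $Y=\gamma(W)+Z$, and let $\pi_t$ be the output density in Lemma A.1(a). For each codebook, $H(W\mid Y)\le H(L)+H(W\mid Y,L)$, and
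$$H(W\mid Y,L)=\mathbb E\log\sum_{j}\frac{p_W(j)\,\phi(Y-\gamma(j))}{p_W(W)\,\phi(Z)},$$
where $j$ runs over the values with the same $L$ as $W$. Average over codebooks, and apply Jensen's inequality to the codewords with $j\ne W$. The result is at most
$$\mathbb E\log\Big(1+\frac{\pi_L(Y)}{p_W(W)\phi(Z)}\Big)\le\log2+\Xi(W,L)+\mathbb E\Big(L-\log\frac{\phi(Z)}{q_L(Y)}\Big)_++\mathbb E\Big(\log\frac{\pi_L(Y)}{q_L(Y)}\Big)_+.$$
The third term is at most $\sqrt k$, by (5). The fourth is at most $\mathbb EL/k+1$, by (4) and Lemma A.1(a). Also $H(L)=O(r_k)$ by (4). Some codebook does at least as well as the average. ∎

We combine this lemma with the inequality $I(S;Y)\ge I(S;W)-H(W\mid Y)$.

Suppose that $\mathbb P(X'=X\mid X)\ge\alpha$, where we now allow $\alpha=0$. Subtracting $\alpha\delta_x$ from the augmentation kernel, we can write $X'=X$ if $B=1$ and $X'=X''$ if $B=0$, where $B\sim\mathrm{Bernoulli}(\alpha)$ is independent of $(X,X'')$.

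Let $U$ be a function of $X$ and of independent randomness. Call $U$ *feasible* if $\mathbb E|U|^2\le ds$ in the batch case, $|U|^2=ds$ in the spherical case, or $U\in[0,1]^d$ in the cube case. In the cube case $Z$ is uniform and we do not rescale. Put
$$\Phi(U)=\alpha I(U;U+Z)+(1-\alpha)I(X'';U+Z).$$
For the vector $U$ given by an encoder $f$,
$$J(f)\le I(X',B;Y)=\Phi(U).\tag{7}$$

**Lemma A.4** (Derandomization).

(a) *If $F:\mathcal X\to\mathbb R^d$ has $\mathbb E|F(X)|^2\le ds$ and the noise is Gaussian, then $I(F(X');F(X)+Z)\le V_{\rm bn}(s)$. Also, $0\le V_{\rm bn}(s+\delta)-V_{\rm bn}(s)\le d\delta/2$ for $\delta\ge0$.*

(b) *In each of the three settings, $\Phi(U)\le V+\log2$ for every feasible $U$, where $V$ is the corresponding supremum.*

*Proof.* (a) We may assume that $F(X)$ is not almost surely constant. Center it, and rotate it so that its covariance matrix has a constant diagonal, which the Schur–Horn theorem allows. Neither step changes the information. Now scale it up to variance $s$ per coordinate. This cannot decrease the information, because the original output can be simulated from the new one. This proves the first claim and monotonicity.

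For the upper bound, note that $\sqrt{s+\delta}f(X)+Z$ can be realized as a linear combination of $\sqrt sf(X)+Z_1$ and $\sqrt\delta f(X)+Z_2$, with independent noises. The second observation adds at most $\frac d2\log(1+\delta)$ nats.

(b) Fix a finitely valued measurable map $\psi$ on $\mathcal X$. Take finitely valued functions $U_n$ of $U$ with $U_n\to U$ in $L^2$, lying on the sphere or in the cube when required. Apply Theorem 2.2 to the measures $\mathbb P(X\in\cdot,\ \psi(X'')=i)$ and the functions $\mathbb P(U_n=u\mid X=\cdot)$. We obtain a finitely valued map $F_n$ such that $(\psi(X''),F_n(X))$ has the law of $(\psi(X''),U_n)$.

Move each value $F_n(x)$ by at most $1/n$, staying on the sphere or in the cube, so that $F_n(x)$ determines $\psi(x)$ for every $x$. In the batch case, rescale by a factor tending to one so that $\mathbb E|F_n(X)|^2\le ds$. With $Y_n=F_n(X)+Z$, and using (a) in the batch case,
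$$V+\log2\ge I(F_n(X');Y_n\mid B)\ge\alpha I(F_n(X);Y_n)+(1-\alpha)I(\psi(X'');Y_n).$$
Let $n\to\infty$ and use lower semicontinuity. Then take the supremum over $\psi$. ∎

### A.3 Proofs for Section 3

**Proof of Theorem 3.2.** Apply Lemma A.2 with $S=f(X')$. Apply Lemma A.3 to each $K_j$ with $L_j=\lfloor\Lambda_j\rfloor$, noting that $\Xi(K_j,L_j)\le\Xi(K_j,\Lambda_j)+1$. For $\tilde U=(\gamma_1(K_1),\dots,\gamma_m(K_m))$ we get
$$I(S;\tilde U+Z)\ge I(S;K_1,\dots,K_m)-\sum_jH(K_j\mid\tilde U_j+Z_j)\ge J(f)-m\,O(r_k).$$
Jensen's inequality gives $\mathbb Ee^{2L_j/k}\le\mathbb Ee^{2\ell_j/k}$. Since $0\le\ell_j\le c(U_j)$ and $\ell_j\le\bar\imath(U_j)$,
$$\mathbb E|U_j|^2-\mathbb E|\tilde U_j|^2\ge k\,\mathbb E\big[e^{2c(U_j)/k}-e^{2\ell_j/k}\big]\ge2\,\mathbb E[c(U_j)-\ell_j]\ge2w(U_j).$$
By Lemma A.1(b), $w(U_j)\ge\Delta(f^{(j)})-O(r_k)$.

Return to the original scale and add the term $\eta\tanh$. There are finitely many codewords, so the resulting head $g$ is injective for small $\eta$. Hence $g(f(X'))$ determines $S$. As $\eta\to0$, the second moment converges and the information is lower semicontinuous. Both bounds therefore hold for small $\eta$. ∎

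**Proof of Theorem 3.3.** Theorem 3.2 with $k=d$ and Lemma A.4(a) give
$$J(f)\le V_{\rm bn}\big((s-2\Delta(f)/d)_++O(r_d)/d\big)+O(r_d).$$
The Lipschitz bound in Lemma A.4(a) yields (3). If a near-maximizer has $\Delta(f)\ge\epsilon d$ along a subsequence, then (3) shows that the noise is not binding.

Conversely, suppose that $V_{\rm bn}(s)-V_{\rm bn}(s')=o(d)$ along a subsequence, for some $s'<s$. By monotonicity, we may take $s'>0$. Choose $f'\in\mathcal F_{\rm bn}$ within $1$ of the optimum at ratio $s'$, and put $U'=\sqrt{s'}f'(X)$. Theorem 2.2, applied to $P_X$ and to the positive and negative parts of $f'_1\,dP_X$, gives $\chi:\mathcal X\to\{\pm1\}$ with $\mathbb E\chi(X)=\mathbb E[\chi(X)U'_1]=0$. Let
$$U=U'+\sqrt{d(s-s')}\,\chi(X)\,(1,0,\dots,0).$$
This vector is centered, and $\mathbb E|U|^2=ds$. A rotation of it therefore equals $f(X)/\sigma$ for some $f\in\mathcal F_{\rm bn}$. Revealing $\chi(X')$ and $\chi(X)$ undoes the shift in both views, so $J(f)\ge V_{\rm bn}(s')-1-2\log2$. Thus $f$ is a near-maximizer along the subsequence. It can be extended to the other dimensions by any near-maximizer.

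By Lemma A.1(b),
$$I(U;Y)\le I(U';U'+Z)+\log2\le\mathbb Ec(U')+o(d).$$
Also, $|U|^2/d-|U'|^2/d\to s-s'$ in $L^1$. By Jensen's inequality,
$$w(U)\ge\frac d2\,\mathbb E\log\Big(1+\frac{s-s'}{1+|U'|^2/d}\Big)-o(d)\ge\frac d2\log\frac{1+s}{1+s'}-o(d).$$
By Lemma A.1(b) again, $\Delta(f)$ is not $o(d)$. ∎

**Proof of Theorem 3.4.** Apply Lemma A.2 with $m=1$, $k=d$ and $S=X''$, obtaining $K$ and $\Lambda$. Set
$$L=\lfloor\mathbb E[c(U)\mid K]\rfloor\ \text{ in the batch case},\qquad L=C\ \text{ in the spherical case}.\tag{8}$$
Then $L\ge\Lambda-1$, $\mathbb EL\ge\mathbb Ec(U)-1$ and $\mathbb Ee^{2L/d}\le1+s$. In particular, the codewords of Lemma A.3 with this $L$ form a feasible vector.

We fill the unused budget with randomness. Given $K$, draw $R$ uniformly from $\{1,\dots,\lceil p_K(K)e^L\rceil\}$, and put $W=(K,R)$. Then
$$\tfrac12\min\{p_K(K),e^{-L}\}\le p_W(W)\le e^{-L}.$$
The right inequality gives $\Xi(W,L)=H(W)-\mathbb EL$. The left one gives $\Xi(W,L)\le\Xi(K,\Lambda)+2$. Let $\tilde U=\gamma(W)$ be given by Lemma A.3, and let $\tilde Y=\tilde U+Z$. The two facts about the overflow imply, respectively,
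$$I(\tilde U;\tilde Y)=H(W)-H(W\mid\tilde Y)\ge\mathbb Ec(U)-O(r_d),$$
$$I(X'';\tilde Y)\ge I(X'';K)-\Xi(K,\Lambda)-O(r_d)\ge I(X'';Y)-O(r_d).$$
Hence $\Phi(\tilde U)\ge\Phi(U)+\alpha w(U)-O(r_d)$. By (7) and Lemma A.4(b),
$$\alpha w(U)\le V-J(f)+O(r_d).$$
In the batch case, apply Lemma A.1(b). In the spherical case, $w(U)=C-I(U;Y)=D_{\mathcal N}(f)$. ∎

**Proof of Theorem 3.5.** We first show that spare capacity can always be put to use.

*Claim. For all $A>0$ and $\delta\in(0,1]$ there is $\kappa>0$ such that the following holds for large $d$. If $\mathbb P(X\in E)\ge e^{-Ad}$, then some function $G$ of $X$ with at most $e^{\delta d}$ values has $I(X';G\mid X\in E)\ge\kappa d$.*

By data processing, we may assume $\tau>0$. Work conditionally on $X\in E$. The density of $X$ is then at most $e^{(b+A)n}$, so $h(X)\ge-(b+A)n$. Let $n_0\ge3$ be an integer, and put $l=\lfloor\delta d/\log n_0\rfloor\le n$. By Han's inequality, some set $\mathcal A$ of $l$ coordinates has $h(X_{\mathcal A})\ge\frac lnh(X)\ge-(b+A)l$.

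Let $\tilde X$ be the noisy input before masking, and put $\mu=e^{-2(b+A)}/(2\pi e)$. The entropy power inequality gives
$$I(X;\tilde X_{\mathcal A})\ge\frac l2\log(1+\mu/\tau^2).$$
Let $\mathcal R\subseteq\mathcal A$ be the set of surviving coordinates in $\mathcal A$. In the chain rule for $I(X;\tilde X_{\mathcal A})$, each term is nonnegative and equals $h(\tilde X_i\mid\text{earlier coordinates})$ minus a constant. It can only grow when earlier coordinates are deleted. Thus $I(X;\tilde X_{\mathcal R}\mid\mathcal R)\ge\beta I(X;\tilde X_{\mathcal A})$, as in Shearer's inequality.

Let $G$ record which of $n_0$ equal subintervals of $[0,1]$ contains each coordinate of $X_{\mathcal A}$. It has at most $n_0^l\le e^{\delta d}$ values. Given $G$, each of these coordinates has variance at most $n_0^{-2}$. Therefore
$$I(X';G)\ge I(X;\tilde X_{\mathcal R}\mid\mathcal R)-I(X;\tilde X_{\mathcal A}\mid G)\ge\frac l2\Big[\beta\log\Big(1+\frac\mu{\tau^2}\Big)-\log\Big(1+\frac1{n_0^2\tau^2}\Big)\Big].$$
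Fixing $n_0$ large enough proves the claim.

As in the previous proof, it suffices to exclude that $w(U)\ge\epsilon d$ along a subsequence, with $0<\epsilon\le1$. Suppose that this happens. Apply Lemma A.2 with $m=1$ and $S=X'$, and define $L$ by (8). Lemma A.3 for $K$, and Lemma A.4(b) with $\alpha=0$, give
$$V\ge I(X';K)-\Xi(K,\Lambda)-o(d)\ge J(f)+\Xi(K,\Lambda)-o(d).$$
Hence $\Xi(K,\Lambda)=o(d)$.

Let $\zeta=L+\log p_K(K)$ be the spare budget. For large $d$,
$$\mathbb E\zeta\ge\mathbb EL-\mathbb E\Lambda-\Xi(K,\Lambda)\ge w(U)-o(d)\ge\epsilon d/2.$$
Since $\mathbb Ee^{2L/d}\le1+s$, there is a constant $A$ with $\mathbb E[L\mathbf 1\{L>Ad\}]\le\epsilon d/8$. Since $\zeta\le L$, the event $\mathcal E=\{\zeta\ge\epsilon d/8,\ L\le Ad\}$ has probability at least $\epsilon/(4A)$.

This event is a union of cells $\{K=j\}$, each determined by $X$ and of probability at least $e^{-Ad}$. On each such cell, take $G$ from the claim with $\delta=\epsilon/8$. Let $G$ be constant on the other cells, and put $W=(K,G)$. On $\mathcal E$,
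$$-\log p_W(W)-L\le\log\frac{e^{-\delta d}}{p_{G\mid K}(G\mid K)}.$$
So (4) gives $\Xi(W,L)\le\Xi(K,L)+1=o(d)$. Lemmas A.3 and A.4(b), now applied to $W$, yield
$$V\ge I(X';K)+I(X';G\mid K)-o(d)\ge J(f)+\frac{\kappa\epsilon}{4A}d-o(d).$$
This contradicts near-maximality. ∎

**Proof of Theorem 3.7.** Here $U=f(X)$. Put $M=(1+1/(2\varepsilon))^d$. The divergence in the theorem equals $\log M-I(U;Y)$.

We use dithering (Zamir & Feder, 1992). The coordinatewise residue $\Omega=Y\bmod2\varepsilon$ is uniform and independent of $(X,X'')$, so $I(X'';Y)=I(X'';Y\mid\Omega)$. For almost every value of $\Omega$, the output $Y$ is a function of $U$ with at most $M$ values. One of these functions retains at least $I(X'';Y)$ nats about $X''$. Merge its values into at most $M/2$ groups of size at most three. The group index $K$ satisfies $I(X'';K)\ge I(X'';Y)-\log3$.

Given $K$, draw $R$ uniformly from $\{1,\dots,\lceil p_K(K)M/2\rceil\}$. The pair $(K,R)$ has at most $M$ values, each of probability at most $2/M$. Map it injectively into the grid $\{0,2\varepsilon,\dots,1\}^d$ to obtain $\tilde U$. Almost surely, $\tilde U+Z$ determines $\tilde U$. Hence
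$$\Phi(\tilde U)\ge\alpha\log\frac M2+(1-\alpha)\big(I(X'';Y)-\log3\big)\ge\Phi(U)+\alpha\big(\log M-I(U;Y)\big)-\log3.$$
Apply (7) and Lemma A.4(b). ∎

### A.4 Proofs for Section 5

In this subsection, constants may depend on $\sigma$ and $\theta_{\max}$.

**Proof of Theorem 5.1.** Put $\beta(\theta)=(\sigma^2+\theta)/(\sigma^2+\theta_{\max})$. Condition (1) holds with $\alpha=\beta(0)$, so $\Delta(f)=o(d)$ by Theorem 3.4.

Let $\mathcal E$ be the event that $X$ is kept. On its complement, $X'$ is independent of $Y$. Lemma A.1(b), applied conditionally on $\mathcal E$, gives
$$J(f)\le\log2+\mathbb P(\mathcal E)I(U;Y\mid\mathcal E)\le\frac d2\,\mathbb E[\beta(\theta)\log(1+s\rho)]+O(\log d),$$
where $\rho=|f(X)|^2/d$.

The encoder $f_0(X)=\sqrt\theta G$ belongs to $\mathcal F_{\rm bn}$. Its output $Y_0$ satisfies $h(Y_0\mid\mathcal E)\ge h(Y_0\mid\theta,\mathcal E)$, so
$$J(f_0)\ge\mathbb P(\mathcal E)\big(h(Y_0\mid\mathcal E)-h(Z)\big)-\log2\ge\frac d2\,\mathbb E[\beta(\theta)\log(1+s\theta)]-\log2.$$

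Put $a=\sigma^2+\theta$ and $a'=\sigma^2+\rho$. Near-maximality now implies $\mathbb E[a\log(a/a')]\le o(1)$. We have $\mathbb Ea=\mathbb Ea'$ and $a\log(a/a')\ge2a-2\sqrt{aa'}$. Therefore $\mathbb E(\sqrt a-\sqrt{a'})^2\to0$, and the Cauchy–Schwarz inequality gives $\mathbb E|\rho-\theta|\to0$.

Finally, $D_{\mathcal N}(f)=C-\mathbb Ec(U)+w(U)$. Here $w(U)=o(d)$ by Lemma A.1(b), and $\mathbb Ec(U)/d\to\frac12\mathbb E\log(1+s\theta)$. ∎

**Proof of Theorem 5.2.** Let $W=\lfloor X\rfloor$ and $M=\lceil e^C\rceil$. Lemma A.3 with $L=C$, followed by Lemma A.4(b), gives $V\ge C-O(\sqrt d)$ in both classes. By (7), $J(f)\le\frac12C+\frac12I(W;Y)$. Also $I(W;Y)+I(U;Y\mid W)=I(U;Y)\le C$. So there is a constant $A$ such that every encoder in the theorem satisfies
$$I(W;Y)\ge C-A\sqrt d,\qquad I(U;Y\mid W)\le A\sqrt d.\tag{9}$$
By Lemma A.1(b), $\mathbb Ec(U)\ge C-O(\sqrt d)$.

Define $\jmath=\log(\phi(Z)/p(Y\mid W))$ and $\bar\jmath=\mathbb E[\jmath\mid U,W]$. Then $\mathbb E\bar\jmath\le A\sqrt d$. Lemma A.1(d), applied given $W$, yields
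$$\mathbb E(\jmath-\bar\jmath)^2\le\mathbb E|U-\mathbb E[U\mid Y,W]|^2\le2A\sqrt d.\tag{10}$$
Since $p(Y\mid W)\le Mp(Y)$,
$$\xi:=\log\frac{\phi(Z)}{q_T(Y)}-\log M-\bar\jmath\ \le\ \log\frac{p(Y)}{q_T(Y)}+(\jmath-\bar\jmath).$$
The first term on the right has mean $\mathbb Em_T(U)-I(U;Y)\le w(U)+1$. By Lemma A.1(c), its negative part has mean $O(\log d)$. Together with (10), this gives
$$\mathbb E\xi_+\le w(U)+O(d^{1/4}).\tag{11}$$

We now bound $\mathbb E\xi_+$ from below. Put $v=e^{2T/d}$ and $\vartheta=\mathbb E(1-1/v)$. The noise $Z$ is independent of $(U,W)$, and $\mathbb E[Z\mid|Z|]=0$. So (5) gives
$$\mathbb E\big[\xi\,\big|\,|Z|\big]=\mathbb Em_T(U)-\log M-\mathbb E\bar\jmath+\frac\vartheta2(d-|Z|^2)\ge\frac\vartheta2(d-|Z|^2)-O(\sqrt d).$$
From $\log v\le\sqrt{v-1}$ and the Cauchy–Schwarz inequality, $\vartheta\ge(\mathbb E\log v)^2/\mathbb Ev$. This is bounded away from zero, because $\mathbb E\log v\to\log(1+s)$ and $\mathbb Ev\le e^{2/d}(1+s)$. Jensen's inequality and the central limit theorem for $|Z|^2$ now give $\mathbb E\xi_+\ge\kappa'\sqrt d$ for some $\kappa'>0$ and all large $d$. By (11) and Lemma A.1(b), $\Delta(f)\ge\kappa'\sqrt d/2$ for large $d$.

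For the second bound, we may assume that the divergence is finite. By (9), $I(U;Y,W)\le\log M+A\sqrt d$. The Gaussian maximum entropy bound and (10) give
$$h(U)=I(U;Y,W)+h(U\mid Y,W)\le O(d)+\frac d2\log\frac{4\pi eA}{\sqrt d}=O(d)-\frac d4\log d.$$
Since $D(f(X)\|\mathcal N(0,\mathbf I))=\frac d2\log(2\pi es)-h(U)$, both claims hold for a sufficiently small $\kappa$. ∎
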